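# Computing smallest abstractions of nonlinear systems by slightly enlarging quantizer cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compute finite state models of quantized nonlinear systems generally return a superset of the smallest abstraction of the required memory span. We show that the smallest abstraction itself can be computed if the cells may be enlarged by arbitrarily small amounts. We assume Lipschitz continuous dynamics, finitely many inputs and a polyhedral quantizer with bounded operating cells, and we leave the dynamics unspecified in overflow cells. A deterministic algorithm chooses the enlargements and returns exactly the smallest abstraction for the enlarged cells. It needs neither invertibility nor convexity of attainable sets, its result is unaffected by disturbances below an explicit bound, and one enlargement can serve all memory spans.

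For bi-Lipschitz systems of class $C^{s-1,1}$ in dimension $n$, a fixed memory span and grid-like quantizers of mesh $h$, enlargements by at most a fixed fraction of $h$ lead to $O(h^{-n/s})$ evaluations of the system. If $s\ge2$ and a uniform enlargement from that range is prescribed instead, then $O(h^{-\kappa})$ evaluations suffice for all but a small fraction of its values, where $\kappa=\max\{n(n+1)/(n+s),\,(n-1)(n+1-s)/s\}$. Both exponents are optimal in the worst case.

## I. Introduction

Finite state models of continuous plants reduce the design of provably correct controllers to problems on automata [1], [2]. Such a model must generate every signal of the plant. Any further signal it generates may cause the design to fail, so one would like to have as few of them as possible.

We consider discrete-time systems
$$x_{k+1}=G(x_k,u_k)\tag{1}$$
with state in $\mathbb R^n$ and input in a finite set $U$, observed through a quantizer with polyhedral cells. Moor and Raisch [3] showed that among the abstractions of memory span $N$ there is a smallest one. To compute it, one must decide which sequences of $N+1$ cells are visited by trajectories. For polynomial systems this can be done by quantifier elimination; see e.g. [4]. For general maps, Luzzatto and Pilarczyk point out that the smallest model need not be computable even if $N=1$ [5, Remark 2.14].

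Reißig [1] gave an algorithm for arbitrary $N$. His main theorem [1, Section III-D] states that its output is an abstraction of memory span $N$. It assumes that the maps $G(\cdot,u)$ are diffeomorphisms and that the cells have supersets whose attainable sets stay convex for $N$ steps. The sufficient conditions for that convexity restrict the cell size in dependence on $N$. The output may contain spurious transitions. For cells of size $h$ and fixed $N$, the algorithm needs on the order of $h^{-n}$ evaluations of $G$ and its derivative, and as many linear programs.

Later work refined the convexity criteria [6] or replaced them by growth bounds that account for disturbances [7]. Abstractions can be enclosed between a system and a slightly disturbed version of it [8], and complete pairs of abstractions are available for monotone systems [9]. Abstractions with memory have been estimated from random trajectories, with probabilistic guarantees [10]. Grids have been optimized to reduce the number of transitions or other measures of conservatism [11], [12], and lower bounds on the number of cells are known [13]. To our knowledge, no existing method certifies the smallest abstraction of a general nonlinear system, and the number of evaluations this requires has not been determined.

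In this paper we strengthen the inclusion proved in [1] to an equality, at the price of moving the facets of the cells outward by at most a given tolerance $\varepsilon>0$. As in [1], the dynamics is not modeled in overflow cells. The other cells, called operating cells, are assumed bounded.

1. For every Lipschitz continuous system, every $N$ and cells of any size, we compute enlarged cells together with exactly their smallest abstraction. The result is also an abstraction for the original cells, and it is the smallest abstraction of every sufficiently close system, disturbed or not (Theorem III.4). One enlargement can serve all $N$ (Corollary III.5).
2. For bi-Lipschitz systems of class $C^{s-1,1}$, grid-like quantizers and fixed $N$, this takes $O(\varepsilon^{-n/s})$ evaluations, and the admissible disturbances are proportional to $\varepsilon$ regardless of the number of cells (Theorem IV.1). In the $C^{1,1}$ setting of [1], with $\varepsilon$ a fixed fraction of $h$, we need $O(h^{-n/2})$ evaluations and $O(h^{-n})$ linear programs. With $\varepsilon$ of order $h^2$, the accuracy of [1], both counts have the same order as there.
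3. If a uniform enlargement is prescribed, the smallest abstraction can still be computed for all but finitely many of its values (Theorem III.6). In the setting of item 2, with $s\ge2$ and $\varepsilon$ proportional to $h$, most values require $O(h^{-\kappa})$ evaluations, with $\kappa$ as in the abstract (Theorem IV.3).
4. The exponent $\kappa$ is optimal, and so is the bound in item 2 for $h^s/16\le\varepsilon\le h/16$, even among randomized algorithms (Theorem IV.5).

Several ideas are borrowed. Changing the input slightly so that approximate computations give exact combinatorial output is known in computational geometry as controlled perturbation [14], [15]. Our use of one parameter per cell resembles the weights in sliver exudation [16]. Local affine and Taylor models are standard in reachability analysis [17], [18], and it is known that bounded feasibility problems can be decided up to a tolerance [19]. Raising the precision until it resolves a random gap follows [20]. The rate $\varepsilon^{-n/s}$ is the classical one for uniform approximation, and bisection and bump functions are standard tools for such rates [21], [22]. What we add is that an exact and robust abstraction is available at that rate, and the sharp exponent for prescribed cells.

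Section II fixes the terminology. The algorithms and their correctness are the subject of Section III, and their cost that of Section IV. Section V discusses an example.

## II. Preliminaries

### A. Basic notation

$\mathbb N$ and $\mathbb Z_+$ are the sets of positive and non-negative integers, and $[a;b]=[a,b]\cap\mathbb Z$. We use the maximum norm $\|\cdot\|$ throughout, so the closed ball $\bar B(x,r)$ is a cube. The first unit vector is $e_1$. Inequalities between vectors are componentwise, and a scalar in place of a vector stands for the vector all of whose entries equal that scalar.

### B. Behaviors

A *behavior* $B$ is a set of signals $\mathbb Z_+\to V$, where $V$ is a finite alphabet. An *abstraction* of $B$ is a superset of $B$. A *window* is a string of $N+1$ consecutive values of a signal. Let $B_N$ be the set of signals all of whose windows are initial segments of signals in $B$. The behavior $B$ is *$N$-complete*, or has *memory span* $N$, if $B=B_N$.

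We use the following fact from [3]. If $B$ is closed under deleting the first value of a signal, then $B_N$ is the smallest $N$-complete abstraction of $B$, and it is realized by a finite automaton.

### C. Discrete-time systems

We write $\psi(k,x,u)$ for the state of (1) at time $k$ under the input sequence $u$, starting from $x$.

**(H1)** $U$ is finite, $s\in\mathbb N$ and $L,M\ge1$. Each map $G(\cdot,u)\colon\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and of class $C^{s-1}$. Its Taylor polynomial $T_{z,u}$ of degree $s-1$ at $z$ satisfies
$$\|G(x,u)-T_{z,u}(x)\|\le M\|x-z\|^s\quad\text{for all }x,z.$$

For $s=1$ this is just Lipschitz continuity. An *evaluation* determines $T_{z,u}$ for one pair $(z,u)$. For $s=2$ it yields a value and a Jacobian, as in [1]. Our algorithms know $L$ and $M$, access $G$ only through evaluations, store the results, and use exact real arithmetic.

Only the values of $G$ on a compact operating range will matter. A map defined on a neighborhood of that range and of class $C^{s-1,1}$, i.e., with locally Lipschitz derivative of order $s-1$, fulfills (H1) after multiplication by a cutoff function.

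## III. Computation of smallest abstractions

We attach a real number, its margin, to each finite sequence of inputs and cells. The sign of the margin tells whether the sequence is generated by a trajectory. Margins can only be approximated, so we enlarge the cells until none of the margins is close to zero.

### A. State space quantization

Let $I$ be a finite set of symbols and $I'\subseteq I$ a nonempty set of *operating* symbols. The others are *overflow* symbols. For each $i\in I$ we are given
$$d_i(x)=\max_{l\in[1;m]}\big(\langle a_{il},x\rangle-b_{il}\big),\qquad\|a_{il}\|_1=1,$$
and we set $\Delta_i^t=\{x: d_i(x)\le t\}$. Each $d_i$ is $1$-Lipschitz. The given cells are the polyhedra $\Delta_i^0$, and $\Delta_i^t$ results from moving their facets outward by $t$.

**(H2)** The cells $\Delta_i^0$ are nonempty and cover $\mathbb R^n$. Moreover, $\varepsilon,h>0$, and for each $i\in I'$ a cube $\Omega_i=\bar B(c_i,h)$ containing $\Delta_i^{2\varepsilon}$ is given.

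This implies $2\varepsilon\le h$. If the operating cells are bounded, the cubes exist for every $\varepsilon$, since $h$ need not be small.

Let $\theta\in[0,2\varepsilon]^I$ be a vector of *offsets*. The behavior $B(\theta)$ of the quantized system consists of the signals $(u_k,i_k)_{k\in\mathbb Z_+}$ for which there are states $x_k$ with
$$d_{i_k}(x_k)\le\theta_{i_k}\ \text{ for all }k,\qquad x_{k+1}=G(x_k,u_k)\ \text{ whenever }i_k\in I'.\tag{2}$$
Thus the successor of an overflow symbol is unconstrained, as it is in the algorithm of [1]. We denote the smallest $N$-complete abstraction of $B(\theta)$ by $B_N(\theta)$.

### B. Words and their margins

A *word* of length $k\ge1$ is a string $w=(i_0,u_0,\dots,u_{k-1},i_k)$ with $i_0,\dots,i_{k-1}\in I'$. It is *feasible for $\theta$* if some $x$ satisfies $\phi_w(x,\theta)\le0$, where
$$\phi_w(x,\theta)=\max_{\tau\in[0;k]}\big(d_{i_\tau}(\psi(\tau,x,u))-\theta_{i_\tau}\big).\tag{3}$$

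**III.1 Proposition.** *Assume (H2), and let $N\in\mathbb N$ and $\theta\in[0,2\varepsilon]^I$. Every feasible word occurs in a signal in $B(\theta)$. A signal belongs to $B_N(\theta)$ iff every word of length at most $N$ that occurs in it is feasible for $\theta$.*

*Proof.* Since the cells cover $\mathbb R^n$, any finite sequence satisfying (2) can be continued indefinitely. This gives the first claim.

Each word of length at most $N$ in a signal lies in a window, and words occurring in signals in $B(\theta)$ are feasible. So the stated condition is necessary.

Conversely, assume the condition and cut a window after each overflow symbol. Each piece is a feasible word or a single symbol. As the cells are nonempty, we may choose states for each piece separately. Together they satisfy (2), so the window is an initial segment of a signal in $B(\theta)$. ∎

The same proof applies to inclusions $x_{k+1}\in G'(x_k,u_k)$ with nonempty right hand sides. There, a word is called feasible if some solution visits its cells.

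The *margin* of $w$ is
$$\mu_w(\theta)=\min_{x\in\Omega_{i_0}}\phi_w(x,\theta).$$

To limit the number of words to be examined, we compute points $y_{i,u}$ with $\|y_{i,u}-G(c_i,u)\|\le h$ for $i\in I'$ and $u\in U$. Specifically, $y_{i,u}=T_{z,u}(c_i)$, where $z$ is a point of the lattice $(h/M)^{1/s}\mathbb Z^n$ nearest to $c_i$.

We call $(i,u,j)$ a *candidate step* if $\Delta_j^{2\varepsilon}$ meets $\bar B(y_{i,u},(L+1)h)$. A word made of candidate steps is a *candidate*. Let $W$ be the set of candidates of length at most $N$. Let $\Lambda$ be the least integer such that at most $\Lambda$ candidate steps begin at any one symbol and at most $\Lambda$ end there.

**III.2 Lemma.** *Assume (H1) and (H2).*

*(i) $\mu_w$ is non-increasing and $1$-Lipschitz. It decreases by exactly $t$ if the offsets of all symbols in $w$ are raised by $t$.*

*(ii) A word $w$ is feasible for $\theta\in[0,2\varepsilon]^I$ iff $\mu_w(\theta)\le0$. In that case, $w$ is a candidate.*

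*(iii) Each symbol occurs in at most $(3\Lambda)^N$ words in $W$.*

*Proof.* Claim (i) is immediate from (3). The equivalence in (ii) holds because $\Delta_{i_0}^{2\varepsilon}\subseteq\Omega_{i_0}$. Moreover, $x\in\Omega_i$ implies $\|G(x,u)-y_{i,u}\|\le(L+1)h$, so each step of a feasible word is a candidate step.

For (iii), at most $\Lambda^k$ candidates of length $k$ have a given symbol at a given position, and $\sum_{k=1}^N(k+1)\Lambda^k\le(3\Lambda)^N$. ∎

### C. Approximation of margins

Set $A=4^sNML^N$ and let $0<\rho\le1/A$. Subdivide $\Omega_i$ into congruent cubes by bisecting all edges as few times as needed to reach a radius of at most $\rho/L^N$. Denote the resulting collection by $\mathcal Q_i(\rho)$. It has at most $(1+2hL^N/\rho)^n$ members, and each member is the union of at most $2^n$ members of $\mathcal Q_i(\rho/2)$.

For $w\in W$ of length $k$ and $Q\in\mathcal Q_{i_0}(\rho)$ with center $p$, define polynomial maps
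$$\Psi_0=\mathrm{id},\qquad\Psi_{\tau+1}=T_{z_\tau,u_\tau}\circ\Psi_\tau\quad(\tau<k),$$
where $z_\tau$ is a point of $\rho\mathbb Z^n$ nearest to $\Psi_\tau(p)$. This takes at most $N$ evaluations. Because they are made on a common lattice, different words share them.

Let $\tilde\mu_{w,Q}(\theta)$ be the minimum over $x\in Q$ of (3) with $\Psi_\tau(x)$ in place of $\psi(\tau,x,u)$, and let $\tilde\mu_w=\min_Q\tilde\mu_{w,Q}$. The maps $\Psi_\tau$ do not depend on $\theta$, so $\tilde\mu_w$ also has the properties in Lemma III.2(i).

**III.3 Lemma.** *Assume (H1) and (H2). Then $\|\Psi_\tau(x)-\psi(\tau,x,u)\|\le A\rho^s$ for all $x\in Q$ and $\tau\in[0;k]$. Consequently, for all $\theta$,*
$$\Big|\tilde\mu_{w,Q}(\theta)-\min_{x\in Q}\phi_w(x,\theta)\Big|\le A\rho^s,\qquad|\tilde\mu_w(\theta)-\mu_w(\theta)|\le A\rho^s.$$

*Proof.* Let $E_\tau$ be the maximum error on $Q$ at time $\tau$. We show $E_\tau\le\tau L^\tau M(4\rho)^s$ by induction. This bound is at most $A\rho^s$, and it holds for $\tau=0$. Assume it for some $\tau<k$, and let $x\in Q$.

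If $s\ge2$, then $E_\tau\le A\rho^s\le\rho$, and hence
$$\|\Psi_\tau(x)-z_\tau\|\le2E_\tau+L^\tau\|x-p\|+\rho/2\le4\rho.$$
If $s=1$, then $\Psi_\tau$ is the identity or a constant, and the left hand side is at most $3\rho/2$.

In both cases (H1) gives $E_{\tau+1}\le M(4\rho)^s+LE_\tau$, which completes the induction. The remaining claims follow since each $d_i$ is $1$-Lipschitz. ∎

A *test* decides whether $\tilde\mu_{w,Q}(\theta)\le c$ for a given number $c$. It is a feasibility problem in $n$ variables with at most $(N+1)m+2n$ inequalities. These are linear if $s\le2$. Otherwise they have degree at most $(s-1)^N$, and quantifier elimination decides the problem in a number of arithmetic operations that depends only on $n,s,N,m$ [23].

### D. Algorithmic solution

The first algorithm removes small margins by enlarging cells. Enlarging a cell may create new small margins, but a word that has been treated once never needs to be treated again. The standard choice of the inputs is $\theta^0=0$ and $b=\varepsilon$.

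> **Algorithm 1.**
>
> *Input:* $N\in\mathbb N$, offsets $\theta^0\ge0$, and $b>0$ with $\theta^0+b\le\varepsilon$.
>
> 1. Set $\delta=b(12\Lambda)^{-N}$, $\rho=\min\{1/A,(\delta/A)^{1/s}\}$ and $\theta=\theta^0$.
> 2. While some $w\in W$ satisfies $-2\delta<\tilde\mu_w(\theta)\le2\delta$, select one such word and raise $\theta_i$ by $4\delta$ for each distinct symbol $i$ in it.
>
> *Output:* $\theta$ and $S=\{w\in W:\tilde\mu_w(\theta)\le-2\delta\}$.

**III.4 Theorem.** *Assume (H1) and (H2). Algorithm 1 terminates, and its output has the following properties.*

*(i) $\theta^0\le\theta\le\theta^0+b$, and $|\mu_w(\theta)|\ge\delta$ for all $w\in W$.*

*(ii) $S$ is the set of words of length at most $N$ that are feasible for $\theta$. For each $k\in[1;N]$, the signals all of whose words of length at most $k$ lie in $S$ form exactly $B_k(\theta)$, and*
$$B(0)\subseteq B_k(0)\subseteq B_k(\theta)\subseteq B_k(\varepsilon).\tag{4}$$

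*(iii) Let $\eta=\delta/(2NL^N)$. The behaviors $B_k(\theta)$, $k\in[1;N]$, do not change if (1) is replaced by any inclusion $x_{\tau+1}\in G'(x_\tau,u_\tau)$ with $\emptyset\ne G'(x,u)\subseteq\bar B(G(x,u),\eta)$ for all $x,u$.*

*Proof.* Right after $w$ has been selected and its offsets raised, we have $\tilde\mu_w(\theta)\le-2\delta$. Offsets never decrease, so this inequality persists. Hence each word is selected at most once, and the algorithm terminates. By Lemma III.2(iii), each offset grows by at most $4\delta(3\Lambda)^N\le b$.

On termination, each $w\in W$ satisfies $\tilde\mu_w(\theta)\le-2\delta$ or $\tilde\mu_w(\theta)>2\delta$. Since $A\rho^s\le\delta$, Lemma III.3 yields
$$\mu_w(\theta)\le-\delta\ \text{ for }w\in S,\qquad\mu_w(\theta)>\delta\ \text{ for }w\in W\setminus S.\tag{5}$$
This proves (i). Claim (ii) follows from (5), Lemma III.2(ii), Proposition III.1 and $0\le\theta\le\varepsilon$.

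For (iii), consider a solution of the inclusion and the solution of (1) with the same input and initial state. They differ by at most $\tau L^\tau\eta\le\delta/2$ at any time $\tau\le N$.

If $w\in S$, start a solution of the inclusion at a minimizer of $\phi_w(\cdot,\theta)$ on $\Omega_{i_0}$. By (5), it visits the enlarged cells of $w$.

Conversely, let $w$ have length at most $N$ and be feasible for $\theta$ under the inclusion. Then $\mu_w(\theta)\le\delta/2$. So $w$ is feasible under (1) for $\theta+\delta/2\le2\varepsilon$, and hence $w\in W$. Now (5) forces $w\in S$.

Both systems thus have the same feasible words of length at most $N$, and Proposition III.1 completes the proof. ∎

By (4), the output is a $k$-complete abstraction for the given cells, which is the conclusion of the theorem in [1]. It is even the smallest one for the given cells if $\varepsilon$ is less than every positive margin $\mu_w(0)$, since then $B_k(\varepsilon)=B_k(0)$.

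Property (iii) cannot in general be achieved without overlapping cells. Suppose $G(\cdot,u)$ is the identity and two full-dimensional operating cells touch but have disjoint interiors. The word formed by them is feasible, and an arbitrarily small translation of $G$ makes it infeasible.

**III.5 Corollary.** *Assume (H1) and (H2). There is a single $\theta^\ast\in[0,\varepsilon]^I$ such that every candidate $w$, of any length $k$, satisfies*
$$|\mu_w(\theta^\ast)|\ge\varepsilon(24\Lambda)^{-4k}.$$
*For each $N$, the abstraction $B_N(\theta^\ast)$ is obtained exactly from $1+\lceil\log_2N\rceil$ runs of Algorithm 1. Further runs approximate $\theta^\ast$ to any precision.*

*Proof.* In run $j=0,1,\dots$, use the memory span $2^j$ and $b=b_j$, and start from the preceding offsets, initially $0$. Here
$$b_0=\varepsilon/2,\qquad\delta_j=b_j(12\Lambda)^{-2^j},\qquad b_{j+1}=\delta_j/4.$$
Then $\sum_jb_j\le\varepsilon$, so all runs are admissible and the offsets increase to a limit $\theta^\ast\le\varepsilon$.

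After run $j$, the offsets change by at most $\sum_{l>j}b_l\le\delta_j/2$. By (5) and Lemma III.2(i), the margins of candidates of length at most $2^j$ keep their signs. So run $j$ returns the words of these lengths that are feasible for $\theta^\ast$. At $\theta^\ast$, the absolute values of these margins are at least
$$\delta_j/2=\varepsilon\,4^{-j-1}(12\Lambda)^{1-2^{j+1}}.$$
For $j=\lceil\log_2k\rceil$ we have $2(j+1)\le2^{j+1}\le4k$, which gives the stated bound. ∎

In some applications the cells cannot be adapted to the system. The second algorithm leaves them unchanged and refines the approximation instead.

> **Algorithm 2.**
>
> *Input:* $N\in\mathbb N$ and $\theta\in[0,\varepsilon]^I$.
>
> Set $\rho_j=2^{-j}\min\{1/A,(\varepsilon/(2A))^{1/s}\}$ and $\delta_j=A\rho_j^s$. For each $w\in W$, declare the cubes in $\mathcal Q_{i_0}(\rho_0)$ active and perform rounds $j=0,1,\dots$ with $\rho=\rho_j$ until $w$ is accepted or rejected:
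>
> 1. If $\tilde\mu_{w,Q}(\theta)\le-\delta_j$ for some active $Q$, accept $w$.
> 2. Otherwise, discard all active $Q$ with $\tilde\mu_{w,Q}(\theta)>\delta_j$. If none remains, reject $w$.
> 3. Otherwise, replace each remaining cube by its subcubes in $\mathcal Q_{i_0}(\rho_{j+1})$.
>
> *Output:* the accepted words.

**III.6 Theorem.** *Assume (H1) and (H2). Words accepted by Algorithm 2 are feasible for $\theta$, and rejected words are not. A word that is undecided after round $j$ satisfies*
$$|\mu_w(\theta)|\le2\delta_j.\tag{6}$$
*Hence the algorithm terminates and determines $B_N(\theta)$ if no word in $W$ has margin zero. For uniform offsets $\theta=t$, this holds for all but at most $|W|$ values $t\in[0,\varepsilon]$.*

*Proof.* By Lemma III.3, an accepted word has $\mu_w(\theta)\le0$, and $\phi_w(\cdot,\theta)$ is positive on every discarded cube. Active and discarded cubes always cover $\Omega_{i_0}$, so all decisions are correct.

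If $w$ is undecided after round $j$, at least one cube remains in step 2, and Lemma III.3 shows that each remaining cube $Q$ satisfies
$$\Big|\min_{x\in Q}\phi_w(x,\theta)\Big|\le2\delta_j.\tag{7}$$
This implies (6). The last claim follows from $\mu_w(t)=\mu_w(0)-t$. ∎

### E. Sampled systems

Let $G(\cdot,u)$ be the flow over one sampling period of $\dot x=F(x,v)$, where $u$ denotes a piecewise continuous input on that period. Assume that solutions exist on the whole period, and that $F$ and its derivatives with respect to $x$ up to order $s$ are continuous. Then $G(\cdot,u)$ is a $C^s$-diffeomorphism [24], and (H1) holds after a cutoff. An evaluation amounts to integrating the differential equation together with its variational equations up to order $s-1$.

## IV. Computational effort

We now count evaluations and tests. As in [1], we assume that the cells near a given point can be looked up, and we do not count these look-ups. Let $K=\bigcup_{i\in I'}\Delta_i^{2\varepsilon}$. The next hypothesis makes the terms "grid-like" and "bi-Lipschitz" precise.

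**(H3)**

(a) $h\le1$, $\Omega_i\subseteq\bar B(0,R)$ for all $i\in I'$, and each cube of radius $h$ meets $\Delta_i^{2\varepsilon}$ for at most $\nu$ symbols $i\in I$.

(b) $\|x-y\|\le L\|G(x,u)-G(y,u)\|$ for all $x,y\in K$ and $u\in U$.

(c) For each overflow symbol $j$, the set $\Delta_j^{2\varepsilon}$ has diameter at most $3h$, or its distance from $G(K,U)$ exceeds $(2L+2)h$.

Since $K$ is compact, (b) holds with suitable $L$ for $C^1$-diffeomorphisms, and thus for sampled systems. Condition (c) can be met by cutting the overflow cells along a grid of mesh $h$ within a bounded region. In this section, the constants in $O(\cdot)$ depend only on $n,s,N,m,|U|,L,M,R,\nu$, unless stated otherwise.

### A. Adjustable cells

**IV.1 Theorem.** *Assume (H1)–(H3). With $\theta^0=0$ and $b=\varepsilon$, Algorithm 1 requires $O(\varepsilon^{-n/s})$ evaluations and $O(h^{-n}+\varepsilon^{-n/s})$ tests. The disturbance bound $\eta$ in Theorem III.4 satisfies $\varepsilon=O(\eta)$.*

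We first collect three counting estimates.

**IV.2 Lemma.** *Assume (H1), (H2) and (H3)(a).*

*(i) $|W|=O(h^{-n})$, and determining $W$ takes $O(h^{-n/s})$ evaluations.*

*(ii) For a given $\rho$, the maps $\Psi_\tau$ for all words and cubes together take $O(\rho^{-n})$ evaluations.*

*(iii) If (H3)(b) and (c) also hold, then $\Lambda=O(1)$.*

*Proof.* Covering $\bar B(0,R)$ by cubes of radius $h$ gives $|I'|=O(h^{-n})$. Covering $\bar B(y_{i,u},(L+1)h)$ in the same way shows that $O(1)$ candidate steps begin at each symbol. The lattice points used for the $y_{i,u}$ lie in $\bar B(0,R+1)$. This proves (i).

By Lemma III.3, $z_\tau$ lies within $\rho/2+A\rho^s\le2$ of $\psi(\tau,\bar B(0,R),u)$. There are $O(1)$ such sets, each of diameter $O(1)$. This proves (ii).

For (iii), fix $j$ and $u$. If $(i,u,j)$ is a candidate step, every point of $G(\Delta_i^0,u)$ is within $(2L+2)h$ of $\Delta_j^{2\varepsilon}$. The latter set then has diameter at most $3h$, by (H2) and (c). By (b), the union of all these cells $\Delta_i^0$ has diameter $O(h)$. By (a), there are $O(1)$ such symbols $i$. ∎

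*Proof of Theorem IV.1.* By Lemma IV.2(iii), $\delta$ and $\eta$ are of order $\varepsilon$, and $\rho$ is of order $\varepsilon^{1/s}$. Parts (i) and (ii), together with $\varepsilon\le h$, bound the number of evaluations.

A word has to be reexamined only when the offset of one of its symbols changes. This happens at most $(N+1)(3\Lambda)^N=O(1)$ times. Each examination takes $O((1+h/\rho)^n)$ tests. Multiplying by $|W|$ gives the claim. ∎

### B. Prescribed cells

Define
$$\kappa_1=\frac{n(n+1)}{n+s},\qquad\kappa_2=\frac{(n-1)(n+1-s)}{s},\qquad\kappa=\max\{\kappa_1,\kappa_2\}.$$

**IV.3 Theorem.** *Assume (H1) with $s\ge2$, (H2), and (H3)(a),(b). Let $0<\beta<1$ and $\varepsilon\ge\beta h$. For all $t\in[0,\varepsilon]$ outside a set of measure at most $\beta\varepsilon$, Algorithm 2 determines $B_N(t)$ with $O(h^{-\kappa})$ evaluations and $O(h^{-n}+h^{-\kappa})$ tests. Here the constants also depend on $\beta$.*

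The exponent $\kappa_1$ comes from many words with moderately small margins, and $\kappa_2$ from the few words with the smallest margins. To handle the latter, we show that the remaining cubes concentrate near hypersurfaces.

**IV.4 Lemma.** *Under the hypotheses of Theorem IV.3, if $w$ is undecided after round $j$, then $O((1+h/\rho_j)^{n-1})$ cubes remain in step 2 of that round.*

*Proof.* Write $\rho=\rho_j$. We may assume that $\Omega_{i_0}$ has been bisected at least once, so the cubes have edge length greater than $\rho/L^N$.

By (7), each remaining cube $Q$ contains a point $x_Q$ with $|\phi_w(x_Q,t)|\le2\delta_j$. Since $t+2\delta_j\le2\varepsilon$, the trajectory from $x_Q$ lies in $K$ at all times less than the length of $w$. Moreover, for some pair $(\tau,l)$,
$$\big|\langle a_{i_\tau l},\psi(\tau,x_Q,u)\rangle-b_{i_\tau l}-t\big|\le2\delta_j\le2\rho.$$

Sort the cubes into $O(1)$ classes according to $(\tau,l)$ and the parities of their $n$ grid coordinates. Within a class, the points $x_Q$ are at least $\rho/L^N$ apart. By (H3)(b), the points $\psi(\tau,x_Q,u)$ are then at least $\rho/L^{2N}$ apart.

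The latter points lie in a cube of radius $L^Nh$ and within $2\rho$ of a hyperplane. The open cubes of radius $\rho/(2L^{2N})$ around them are therefore disjoint subsets of a set of volume $O(\rho(h+\rho)^{n-1})$. Comparing volumes proves the lemma. ∎

*Proof of Theorem IV.3.* Each pair $(w,Q)$ treated in a round costs at most two tests and $N$ evaluations. As $\rho_0$ is of order $h^{1/s}$, round $0$ treats $O(h^{-n})$ pairs. By (6) and Lemma IV.4, round $j+1$ treats $O(Z_j(t))$ pairs, where
$$Z_j(t)=(1+h/\rho_j)^{n-1}\,\big|\{w\in W:|\mu_w(0)-t|\le2\delta_j\}\big|.$$
Each word is counted for a set of $t$ of measure at most $4\delta_j$. The mean of $Z_j$ over $[0,\varepsilon]$ thus satisfies
$$\bar Z_j=O\big(h^{-n-1}\rho_j^s(1+h/\rho_j)^{n-1}\big).\tag{8}$$

First exclude all $t$ within $\beta\varepsilon/(6|W|)$ of some margin $\mu_w(0)$. This removes a set of measure at most $\beta\varepsilon/3$. For the other $t$, we have $Z_j(t)=0$ unless $\rho_j\ge\rho_-$, where $\rho_-$ is a suitable constant multiple of $h^{(n+1)/s}$. In particular, the algorithm terminates.

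Next we show that
$$\sum_{\rho_-\le\rho_j<h}\bar Z_j=O\Big(h^{-2}\sum_{\rho_-\le\rho_j<h}\rho_j^{\,s-n+1}\Big)=O(h^{-\kappa}).\tag{9}$$
The first estimate is (8). For the second there are three cases.

- If $s<n-1$, the middle expression is $O(h^{-2}\rho_-^{s-n+1})=O(h^{-\kappa_2})$.
- If $s>n-1$, it is $O(h^{s-n-1})$, and $n+1-s\le\kappa_1$.
- If $s=n-1$, it is $O(h^{-2}(1+\log(1/h)))$. Here $n\ge3$, so $\kappa_1>2$.

For the coarser levels, (8) gives, for any $r>0$,
$$\sum_{h\le\rho_j\le r}\bar Z_j=O(h^{-n-1}r^s).\tag{10}$$
The right hand side is $O(h^{-n})$ for $r=\rho_0$, and $O(h^{-\kappa_1})$ for $r=\rho_*:=h^{(n+1)/(n+s)}$. By (9), (10) and Markov's inequality, after excluding two more sets of measure at most $\beta\varepsilon/3$ each, we have
$$\sum_jZ_j(t)=O(h^{-n}+h^{-\kappa}),\qquad\sum_{\rho_j\le\rho_*}Z_j(t)=O(h^{-\kappa}).$$

The first estimate bounds the number of tests. The second bounds the evaluations in the rounds $j+1$ with $\rho_j\le\rho_*$. By Lemma IV.2, all other rounds and the determination of $W$ take $O(h^{-n/s}+\rho_*^{-n})$ evaluations. This is $O(h^{-\kappa_1})$, since $n/s\le\kappa_1$. ∎

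### C. Optimality of the exponents

We now consider arbitrary algorithms that know the quantizer and access $G$ through evaluations. They may be adaptive and randomized. Such an algorithm *solves* a task for a given quantizer if its output is correct with probability at least $2/3$ for every system that has a single input symbol and fulfills (H1) and (H3) with $L=M=2$. Its *cost* is the supremum over these systems of the expected number of evaluations.

**IV.5 Theorem.** *Let $n,s,N\in\mathbb N$. There are positive constants $m,R,\nu,c$ such that the following holds whenever $h=1/\ell$ for a sufficiently large even integer $\ell$.*

*(i) If $h^s/16\le\varepsilon\le h/16$, there is a quantizer fulfilling (H2) and (H3)(a) for which finding any behavior $B'$ with $B_N(0)\subseteq B'\subseteq B_N(\varepsilon)$ has cost at least $c\,\varepsilon^{-n/s}$.*

*(ii) If $\varepsilon=h/16$, there is a quantizer fulfilling (H2) and (H3)(a) for which, for every $t\in[0,\varepsilon]$, finding $B_N(t)$ has cost at least $c\,h^{-\kappa}$.*

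Part (i) shows that the inclusions (4) alone already require the order of evaluations that Algorithm 1 uses.

*Proof.* We describe a family of quantizers and systems, derive a general lower bound, and then choose the parameters.

*The quantizers.* For $i\in[-2\ell;2\ell]^n$, let
$$\Delta_i^0=[hi_1+\alpha_i,\ h(i_1+1)+\alpha_{i+e_1}]\times\prod_{l=2}^n[hi_l,\ h(i_l+1)].$$
Here $\alpha_i\in[0,3\varepsilon]$, and $\alpha_i=0$ unless specified below. In particular, $\alpha_i=0$ for odd $i_1$. Let $I'=[0;\ell-1]^n$, and add the half-spaces $\pm x_l\ge3/2$ as further overflow cells. Then (H2) and (H3)(a) hold with $m,R,\nu$ depending only on $n$.

*The systems.* Let $G(x)=x+he_1$. Call $i\in I'$ *even* if $i_1$ is even, and for such $i$ let $w_i$ be the word of length one from $i$ to $i+2e_1$. Let $\Gamma_i^t$ be the face of $\Delta_i^t$ on which $x_1$ is maximal. Its image under $G$ falls short of $\Delta_{i+2e_1}^t$ by
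$$g_i(t)=\alpha_{i+2e_1}-2t.$$
If $g=g_i(t)>0$, then $w_i$ is infeasible for $t$ under $G$.

Fix a smooth function $\chi\colon\mathbb R^n\to[0,1]$ with support in the open unit ball and $\chi(0)=1$. For any $x^*\in\Gamma_i^t$ and $r>0$, the word $w_i$ is feasible for $t$ under
$$G'(x)=G(x)+g\,\chi\big((x-x^*)/r\big)e_1.\tag{11}$$
If $r\le1$, the derivatives of orders $1$ to $s$ of the added term are $O(gr^{-s})$. Hence there is $c_0\in(0,1/16]$, depending only on $n$ and $s$, such that the added term is $1/2$-Lipschitz and $G'$ fulfills (H1) and (H3)(b) with $L=M=2$ whenever
$$0<g\le c_0r^s,\qquad r\le1.\tag{12}$$
For small $h$, (H3)(c) holds as well, since the half-spaces stay far from $G'(K)$. The map $G$ fulfills the same hypotheses.

*The general bound.* Suppose we have $J$ systems (11) that satisfy (12) with a common $r$ and whose centers $x^*$ are at least $2r$ apart. Suppose also that no output is correct both for $G$ and for one of them.

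With the same random choices, the runs of an algorithm on $G$ and on $G'$ coincide unless it evaluates in the open ball of radius $r$ around $x^*$. An output that is correct for $G$ has probability at least $2/3$ on $G$ and at most $1/3$ on $G'$. So the run on $G$ evaluates in that ball with probability at least $1/3$. The balls are disjoint, and the cost is therefore at least $J/3$.

*Proof of (i).* Set $\alpha_{i+2e_1}=3\varepsilon$ for all even $i$, and $r=(3\varepsilon/c_0)^{1/s}$. Then $h\le r\le1$ for small $h$. Under $G$, each $w_i$ is infeasible for $\varepsilon$, as $g_i(\varepsilon)=\varepsilon$. Under (11) with $t=0$, it is feasible for $0$. By Proposition III.1, no $B'$ is correct for both systems.

Every point of $[0,1]^n$ is within $h\le r$ of a face $\Gamma_i^0$ with $i$ even. Moving the points of $4r\mathbb Z^n\cap[0,1]^n$ onto such faces yields $J\ge(4r)^{-n}$ centers that are at least $2r$ apart. This proves (i).

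*Proof of (ii).* For an even integer $p\le\ell$, consider the blocks $pk+[0;p-1]^n$, $k\in\mathbb Z^n$, that are contained in $I'$. Put $\gamma=6\varepsilon p^{-n}$ and $r=(\gamma/c_0)^{1/s}$. As $i$ runs through the $p^n/2$ even symbols of a block, let $\alpha_{i+2e_1}$ run through $\gamma,2\gamma,\dots,3\varepsilon$.

For every $t\in[0,\varepsilon]$, each block then contains an even $i$ with $0<g_i(t)\le\gamma$. If $r\le1$, the corresponding systems (11) satisfy (12). By Proposition III.1, their abstractions $B_N(t)$ differ from that of $G$.

If $\kappa=\kappa_1$, let $p$ be the smallest positive even integer with $r\le ph$. Then $ph$ is of order $h^{(n+1)/(n+s)}$, so $p\le\ell$ and $r\le1$ for small $h$. Choose one center for each block with $k\in4\mathbb Z^n$. These centers are at least $3ph-2\varepsilon\ge2r$ apart, and their number is of order $(ph)^{-n}$, that is, $h^{-\kappa_1}$.

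Otherwise let $p=\ell$, so that $r$ is of order $h^{(n+1)/s}$. The face $\Gamma_i^t$ contains an $(n-1)$-dimensional cube of edge length $h$. It therefore contains at least $(h/(2r))^{n-1}$ centers that are $2r$ apart, and this number is of order $h^{-\kappa_2}$. ∎

## V. Example

We verify the hypotheses for the pendulum equations studied in [1],
$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-u\cos x_1-0.02\,x_2,$$
with $u\in\{0,\pm2\}$ and sampling period $0.2$.

The Jacobian of the right hand side has norm at most $\sqrt5+0.02<2.26$. By Gronwall's inequality, $G(\cdot,u)$ and its inverse are Lipschitz with constant $e^{0.452}<1.6$. The second derivative of the right hand side has norm at most $\sqrt5$, so the second variational equation bounds that of $G(\cdot,u)$ by $0.2\sqrt5\,e^{0.904}<2$. Thus (H1) and (H3)(b) hold with $s=2$, $L=1.6$ and $M=1$.

The convexity estimate in [1] is used there to admit cells of a particular size for memory spans up to $3$. Theorem III.4 applies to bounded polyhedral cells of any size and to any memory span, and all its tests are linear programs.

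Now cover a fixed rectangle by $q$ congruent squares, choose the overflow cells according to (H3)(c), fix $N$, and let $\varepsilon$ be a fixed fraction of the cell size. The first row of the table gives the resulting orders of the number of evaluations. The other rows show the effect of dimension and smoothness.

| $n$ | $s$ | Method of [1] (over-approximation) | Algorithm 1 (exact, adjusted cells) | Algorithm 2 (exact, most uniform offsets) |
|---|---|---|---|---|
| 2 | 2 | $q$ | $q^{1/2}$ | $q^{3/4}$ |
| 3 | 2 | $q$ | $q^{1/2}$ | $q^{4/5}$ |
| 4 | 2 | $q$ | $q^{1/2}$ | $q^{9/8}$ |
| 4 | 3 | $q$ | $q^{1/3}$ | $q^{5/7}$ |

These entries are asymptotic bounds. We have not performed numerical experiments.

## VI. Conclusions

For Lipschitz continuous systems with finitely many inputs and bounded polyhedral operating cells, the smallest abstraction of any finite memory span can be computed after an arbitrarily small enlargement of the cells. The enlargement also makes that abstraction insensitive to small disturbances and modeling errors. Invertibility and convexity of attainable sets are not needed for this.

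For bi-Lipschitz systems, grid-like quantizers and a fixed memory span, we have determined the worst-case order of the number of evaluations when the tolerance is proportional to the cell size. For $C^{1,1}$ systems it is the square root of the number of cells if the cells may be adjusted. If they are prescribed, it exceeds the number of cells from dimension four on.

The constants in our bounds grow rapidly with $n$ and $N$, and we claim no advantage over [1] in that respect or in the number of tests. The smallest $N$-complete abstraction may still contain signals whose inconsistency appears only over more than $N$ steps. Optimal dependence on $N$ and the extension to continuous input alphabets remain open.
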